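# LossProbe: The Pass Complexity of Loss-Based Weighting in Nonconvex Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Balanced multi-task learning seeks a shared model whose worst task loss cannot be improved locally. Given all $m$ task gradients at every step, an $\varepsilon$-stationary model can be found in $O(\varepsilon^{-2})$ steps. Loss-based weighting methods observe only the loss values and one weighted gradient in each forward–backward pass. We show that no such method attains the $\varepsilon^{-2}$ rate with a constant or polylogarithmic number of passes per step. For deterministic methods and polynomially many tasks, the optimal number of passes is $\widetilde\Theta(\varepsilon^{-8/3})$. We then introduce **LossProbe**, which measures the losses in random directions and reuses these measurements over many steps. It needs $\widetilde O(\varepsilon^{-5/2})$ passes, polynomially fewer than any deterministic method. Finally, every randomized method needs $\Omega(\varepsilon^{-11/5})$ passes.

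## 1 Introduction

A model trained on several tasks can have a small average loss while serving one task badly. A standard remedy is to minimize the largest of the suitably normalized losses. The prox-linear method reaches an $\varepsilon$-stationary point of this objective in $O(\varepsilon^{-2})$ steps [6]. Each step uses every task gradient, which costs $m$ backward passes through a shared network.

Loss values are cheaper, since one forward pass returns all of them. Liu et al. [15] asked whether the losses can be reduced in a balanced way with $O(1)$ gradient computations per iteration. Their method, FAMO, updates task weights from observed loss changes, so that the search for good weights is amortized over training. We study the worst-case form of this question: *can loss values and weighted gradients attain the $\varepsilon^{-2}$ rate for the worst task, without polynomial dependence on $m$?*

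Smoothing takes $\widetilde O(\varepsilon^{-3})$ passes [20]. Inserting a recent matrix-game solver [9] into the prox-linear method lowers the exponent to $8/3$. To our knowledge, the best lower bound in this model was the single-task bound $\Omega(\varepsilon^{-2})$ [2].

The answer is negative, and the possible gain from amortization depends on randomness. A deterministic method can be forced to pay for a new matrix game at every step. A randomized method can estimate how the task gradients relate to each other from loss values alone. This estimate is valid for all task weights at once, so it stays useful when the worst tasks change.

**Contributions.**

- **Protocol.** LossProbe finds an $\varepsilon$-stationary point in $\widetilde O(\varepsilon^{-5/2})$ passes.
- **Deterministic complexity.** We prove an $\Omega(\varepsilon^{-8/3})$ lower bound, which is tight up to logarithms.
- **Randomized limits.** We prove an $\Omega(\varepsilon^{-11/5})$ lower bound for all methods, with no restriction on weights, query points, memory, or computation.

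## 2 Related Work

**Task weighting.** MGDA combines all task gradients into a common descent direction [5]. Dynamic weight averaging [16], FAMO [15], and smooth Tchebycheff scalarization [14] choose weights from loss values. Zhang et al. [22] prove an $O(\varepsilon^{-2})$ rate for a FAMO-type approximation of MGDA. Their criterion is Pareto stationarity, which does not require the weights to be on the worst tasks.

**Matrix games.** For linear losses, our oracle reduces to two-sided matrix–vector products. Kornowski and Shamir [10] prove a deterministic lower bound with exponent $2/3$ for $\ell_2$–$\ell_1$ games, and Karmarkar, O'Carroll, and Sidford [9] match it. The exponent in our deterministic *upper* bound is due to them. We include a short proof of it, combining Nemirovski's subspace argument [17] with a bound on the coordinatewise maxima of a weight trajectory. Zhang et al. [23] proved a bound of the latter kind for Hedge.

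**Sketching and delayed information.** Our randomized solver uses a sketch as a preconditioner, as in the iterative Hessian sketch [18], and refreshes it lazily, as in [7]. We bound its error by an estimation term plus a drift term, a decomposition also used for delayed loss reports in [8].

**Oracle lower bounds.** We use the hidden chains and radial clipping of Carmon et al. [2]. Inserting an ill-conditioned path into each link of such a chain follows [11, 19]. Our analysis of random rotations is related to the Krylov reduction of Chewi et al. [3]. There are two additional difficulties here. A maximum can create spurious stationary points by spreading weight over many paths. Also, random loss measurements can examine many paths simultaneously.

## 3 LossProbe

### 3.1 Worst-task optimization

Let $F=(f_1,\dots,f_m):\mathbb R^d\to\mathbb R^m$, $m\ge2$, have $L$-smooth components. Write $A(x)$ for its Jacobian and $\Phi(x)=\max_i f_i(x)$. A **pass** is the query

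$$(x,w)\in\mathbb R^d\times\mathbb R^m\ \longmapsto\ \bigl(F(x),\,A(x)^\top w\bigr).$$

Choosing $w$ after seeing $F(x)$ costs two passes. Restricting $w$ to the simplex also changes the count by at most a factor of two.

We use the standard Moreau-envelope criterion [6]. Let

$$\hat x=\arg\min_{x'}\ \Phi(x')+L\|x'-x\|^2 .$$

The point $x$ is **$\varepsilon$-stationary** if $2L\|x-\hat x\|\le\varepsilon$. Optimality gives $2L(x-\hat x)\in\partial\Phi(\hat x)$, where $\partial\Phi$ is the convex hull of the gradients of the worst tasks.

### 3.2 Loss-based weighting

At the current point $x$, put $A=A(x)$ and $b=F(x)$. The method approximately minimizes

$$M(v)=\max_i\,(b+Av)_i+\tfrac L2\|v\|^2. \tag{1}$$

A weighted gradient supplies $A^\top w$, and a difference of loss values approximates $Av$. We use two solvers.

- The **subspace solver** is deterministic. It replaces the maximum by a softmax and minimizes over the span of all gradients computed so far.
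- The **sketch solver** optimizes the task weights in the dual of (1). It is preconditioned by $S\approx A(\bar x)\Omega$, where $\bar x$ is an earlier iterate, called the anchor, and $\Omega$ is a Gaussian matrix. Each column of $S$ is a difference of loss values.

### 3.3 Training protocol

Starting from $x=0$, LossProbe with parameter $\tau\ge1$ repeats the following steps.

1. If there is no anchor yet, or if $\|x-\bar x\|>\tau\varepsilon/L$, set $\bar x=x$ and measure a fresh sketch.
2. Use the sketch solver to find $v$ with $M(v)\le\min M+\varepsilon^2/(16L)$.
3. If $\Phi(x+v)\le\Phi(x)-\varepsilon^2/(16L)$, move to $x+v$. Otherwise return $x$.

The deterministic variant omits Step 1 and uses the subspace solver.

## 4 Theoretical Guarantees

### 4.1 Assumptions and main results

**Standing assumptions.** Each $f_i$ is $L$-smooth, $\Phi(0)-\inf\Phi\le\Delta$, and

$$\|\nabla f_i(x)-\nabla f_j(x)\|\le G\qquad\text{for all } i,j \text{ whenever }\Phi(x)\le\Phi(0).$$

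The last condition holds, for example, for $G/2$-Lipschitz losses. Define

$$T=L\Delta/\varepsilon^2,\qquad \Gamma=G/\varepsilon,$$

and assume $T,\Gamma\ge1$. The letters $c,C$ denote positive absolute constants. The notation $\widetilde O$ hides polylogarithmic factors in $m,T,\Gamma$ and the inverse failure probability. Upper bounds do not depend on $d$, and lower bounds take $d$ sufficiently large.

**Theorem 4.1 (Deterministic methods).**

(a) The deterministic variant returns an $\varepsilon$-stationary point within $\widetilde O(T\Gamma^{2/3})$ passes.

(b) If $T,\Gamma\ge C$, every deterministic method needs at least $cT\Gamma^{2/3}$ passes on some instance with $m=O(T^2\Gamma^{2/3})$.

**Theorem 4.2 (Randomized methods).**

(a) For any $\beta\in(0,1)$, LossProbe returns an $\varepsilon$-stationary point with probability at least $1-\beta$ within

$$\widetilde O\bigl(T\Gamma^{1/2}+(T\Gamma)^{2/3}\bigr)\quad\text{passes.}$$

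(b) If $\Gamma\ge C$ and $C\Gamma\le T\le e^{\Gamma/C}$, every randomized method using fewer than $cT\Gamma^{1/5}$ passes fails with probability at least $1/2$ on some instance with $m=O(T\Gamma^{3/5})$.

In both lower bounds, the losses are also globally $O(G+\sqrt{L\Delta})$-Lipschitz.

**Corollary 4.3 (Rates).** Fix $L,\Delta,G$, let $\varepsilon\to0$, and allow $m$ to be polynomial in $1/\varepsilon$. The worst-case pass complexity satisfies:

| Methods | Lower bound | Upper bound |
|---|---|---|
| Deterministic | $\Omega(\varepsilon^{-8/3})$ | $\widetilde O(\varepsilon^{-8/3})$ |
| Randomized | $\Omega(\varepsilon^{-11/5})$ | $\widetilde O(\varepsilon^{-5/2})$ |

The randomized upper bound balances two costs. A sketch takes about $\Gamma^2/\tau^2$ passes and is refreshed about $T/\tau$ times. With the sketch, each of the $O(T)$ local problems takes about $\tau$ passes. Both lower bounds use $\Theta(T)$ consecutive stages, each of which requires passing a signal along a hidden path. Appendix A contains the proofs.

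### 4.2 Relation to Pareto stationarity

If $x$ is $\varepsilon$-stationary, some convex combination of the worst-task gradients at $\hat x$ has norm at most $\varepsilon$. By smoothness, the same combination has norm at most $3\varepsilon/2$ at $x$. Thus $x$ is approximately Pareto-stationary.

For losses bounded below, gradient descent with fixed weights already reaches that weaker condition at rate $\varepsilon^{-2}$. The extra cost in Corollary 4.3 comes from requiring the weights to be supported on the worst tasks.

## 5 Discussion

Loss values cannot replace the full Jacobian at constant amortized cost, although random loss measurements give a polynomial saving. The deterministic exponent is $8/3$. We do not determine the randomized exponent, which lies in $[11/5,\,5/2]$.

These results count exact oracle calls. The upper bounds do not account for memory or for computation between passes. The lower bounds use a number of tasks that grows polynomially with $1/\varepsilon$. Some growth is necessary, since $O(mT)$ passes always suffice.

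## Appendix A: Full Theoretical Development

In Sections A.1–A.4, replace $f_i(x)$ by $(L/\varepsilon^2)f_i(\varepsilon x/L)$. Then $L=\varepsilon=1$, $\Delta=T$, and $G=\Gamma$. Write $a_i$ for the rows of $A$.

### A.1 Outer-Loop Progress

**Lemma A.1.** Suppose $M(v)\le\min M+1/16$, and let $\delta=\Phi(x)-\Phi(x+v)$. If $\delta<1/16$, then $x$ is $1$-stationary. Otherwise $\|v\|\le14\delta$.

*Proof.* Smoothness gives, for every $u$,

$$\Phi(x+u)\le M(u)\le\Phi(x+u)+\|u\|^2.$$

The right side is $1$-strongly convex, so $\min M\le\Phi(x)-\frac12\|x-\hat x\|^2$. If $x$ is not $1$-stationary, this is below $\Phi(x)-1/8$, and hence $\delta\ge1/16$.

Now suppose $\delta\ge1/16$, and let $v^*$ minimize $M$. Then $M(0)-M(v^*)\le2\delta$ and $M(v)-M(v^*)\le\delta$. Strong convexity gives $\|v\|\le(2+\sqrt2)\sqrt\delta\le14\delta$. ∎

The protocol therefore solves at most $16T+1$ local problems, and its path has length at most $14T$.

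### A.2 Matrix Products from Loss Values

**Lemma A.2.** For any $\zeta>0$, one can answer $k$ adaptive requests of the form $Av$ or $A^\top u$ with $O(k)$ passes, so that all answers are exact for a single matrix $\tilde A$ with $\|\tilde A-A\|_F\le\zeta$.

*Proof.* For the analysis, maintain a matrix $\tilde A$ consistent with all previous answers, initially $A$. Let $P$ and $P'$ be the projections onto the spans of the earlier vectors $u$ and $v$, respectively. Both $P\tilde A$ and $\tilde AP'$ are known.

By linearity, a new vector $v$ may be assumed to be a unit vector with $P'v=0$. The quotient $y=(F(x+\eta v)-F(x))/\eta$ satisfies $\|y-Av\|\le\eta\sqrt m/2$. Answer $P\tilde Av+(I-P)y$, and add $(I-P)(y-\tilde Av)v^\top$ to $\tilde A$. This preserves all previous answers. The error $E=\tilde A-A$ becomes

$$\bigl[E-(I-P)Evv^\top\bigr]+(I-P)(y-Av)v^\top.$$

The bracket is an orthogonal projection of $E$, so $\|E\|_F$ grows by at most $\eta\sqrt m/2$. Requests $A^\top u$ are treated symmetrically and have no measurement error. Take $\eta=\zeta/(k\sqrt m)$. ∎

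One pass reveals $B=\|a_1\|+\Gamma+1$. Choose $\zeta=1/(32(2B+1))$. The local problems for $A$ and $\tilde A$ have minimizers of norm at most $B$, and their values at $v$ differ by at most $\zeta\|v\|$. A $1/32$-accurate solution for $\tilde A$ has norm at most $B+1$, so it is $1/16$-accurate for $A$.

It thus suffices to reach accuracy $1/32$ using exact products. The rows of $\tilde A$ have diameter at most $2\Gamma$. In the two solver lemmas we absorb this factor into $\Gamma$.

### A.3 The Subspace Solver

**Lemma A.3.** Accuracy $1/32$ in (1) is attainable deterministically with $\widetilde O(\Gamma^{2/3})$ products.

*Proof.* Suppose $M(v_0)-\min M\le\delta$. We show how to halve this bound. Set $\mu=\delta/(4\ln m)$ and

$$\psi(v)=\mu\ln\sum_i e^{(b+Av)_i/\mu}+\tfrac12\|v\|^2,$$

so that $M\le\psi\le M+\delta/4$. Let $k\ge2$ be a power of two. For $0\le t\le k$, let $v_t$ minimize $\psi$ on $v_0+\operatorname{span}(g_0,\dots,g_{t-1})$, where

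$$g_t=\nabla\psi(v_t)=A^\top w_t+v_t$$

and $w_t$ is the softmax weight vector at $v_t$. Each iteration needs only the products $A^\top w_t$ and $Ag_t$. Stop if $g_t=0$. Otherwise, the vectors $\hat g_t=g_t/\|g_t\|$ are orthonormal.

*Movement of the weights.* For $s<t$, we have $g_t\perp v_s-v_t$. Hence $\psi(v_s)-\psi(v_t)$ is a Bregman divergence of $\psi$, and

$$\psi(v_s)-\psi(v_t)\ge\mu\,\mathrm{KL}(w_t\|w_s)\ge\mu\|\sqrt{w_t}-\sqrt{w_s}\|^2.$$

The total decrease of $\psi$ is at most $5\delta/4$. Over any family of non-overlapping time intervals, the squared increments of $\sqrt{w_t}$ therefore sum to at most $5\ln m$.

Let $\bar w_i=\max_{t\le k}w_{t,i}$. Every interval $[0,t]$ is a union of aligned dyadic intervals, at most one of each length. Thus

$$\sqrt{\bar w_i}\le\sqrt{w_{0,i}}+\sum_{j=0}^{\log_2k}\Bigl(\sum_{\substack{[s,t]\text{ dyadic}\\ t-s=2^j}}(\sqrt{w_{t,i}}-\sqrt{w_{s,i}})^2\Bigr)^{1/2}.$$

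Taking Euclidean norms over $i$ gives $\|\sqrt{\bar w}\|\le1+(1+\log_2k)\sqrt{5\ln m}$.

*Size of the gradients.* Since $\hat g_t$ is orthogonal to $g_{t-1}$ and to $v_t-v_{t-1}$,

$$\|g_t\|=\sum_i(w_{t,i}-w_{t-1,i})\langle a_i-a_1,\hat g_t\rangle .$$

By Bessel's inequality, $\sum_t\langle a_i-a_1,\hat g_t\rangle^2\le\Gamma^2$. Also, $|w_{t,i}-w_{t-1,i}|\le2\sqrt{\bar w_i}\,|\sqrt{w_{t,i}}-\sqrt{w_{t-1,i}}|$. Cauchy–Schwarz, first in $t$ and then in $i$, yields

$$\sum_{t=1}^k\|g_t\|\le2\Gamma\,\|\sqrt{\bar w}\|\sqrt{5\ln m}=O(\Gamma\log m\log k).$$

*Final error.* Let $v^*$ minimize $\psi$. Put $\gamma=\psi(v_k)-\psi(v^*)$ and $\alpha_t=\langle\hat g_t,v_0-v^*\rangle$. Convexity and $g_t\perp v_t-v_0$ give $\gamma\le\|g_t\|\alpha_t$. Moreover, $\sum_t\alpha_t^2\le\|v_0-v^*\|^2\le5\delta/2$. Therefore

$$k^2\gamma\le\Bigl(\sum_{t=1}^k\|g_t\|\Bigr)\Bigl(\sum_{t=1}^k\alpha_t\Bigr)=O\bigl(\Gamma\sqrt{k\delta}\,\log m\log k\bigr).$$

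When $\delta\ge1/32$, some $k=\widetilde O(\Gamma^{2/3})$ gives $\gamma\le\delta/4$, and thus $M(v_k)-\min M\le\delta/2$.

Start at $-a_1$, where $M$ has a subgradient of norm at most $\Gamma$ and hence error at most $\Gamma^2/2$. Then $O(\log 2\Gamma)$ halvings suffice. ∎

Lemmas A.1–A.3 prove Theorem 4.1(a).

### A.4 The Sketch Solver and Stale Sketches

We use three known results.

- **Norm convexity [1].** For $1<p\le2$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex in $\|\cdot\|_p$.
- **Acceleration [21].** Let $\Psi$ be the sum of a convex function that is $L'$-smooth in some norm and a known closed convex function. Let $h$ be differentiable and $1$-strongly convex in that norm. From $w_0$, the accelerated proximal method uses $k$ gradients to obtain error at most $4L'D_h(w^*,w_0)/k^2$, where $D_h$ is the Bregman divergence.
- **Matrix deviation [12; 13, §9.1].** Let $\Omega\in\mathbb R^{d\times Q}$ have independent $N(0,1/Q)$ entries, and let $\mathcal K\subset\mathbb R^d$ be bounded. With probability at least $1-2e^{-s^2}$,
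$$\sup_{z\in\mathcal K}\bigl|\|\Omega^\top z\|-\|z\|\bigr|\le\frac C{\sqrt Q}\Bigl(\mathbb E_{\gamma\sim N(0,I)}\sup_{z\in\mathcal K}|\langle\gamma,z\rangle|+s\sup_{z\in\mathcal K}\|z\|\Bigr).$$

**Lemma A.4.** Suppose $\tau\ge1$ and a known matrix $S$ satisfies

$$\bigl|\|S^\top u\|-\|A^\top u\|\bigr|\le3\tau\|u\|_1\qquad\text{whenever }\textstyle\sum_iu_i=0. \tag{2}$$

Then $O(\tau\log m\log2\Gamma)$ products suffice for accuracy $1/32$ in (1).

*Proof.* Set $p=1+1/\ln(3m)$, so that $\|u\|_1\le e\|u\|_p$. Define $\|u\|_S^2=\|S^\top u\|^2+\tau^2\|u\|_p^2$. On vectors with zero sum, (2) gives

$$\|A^\top u\|\le9\|u\|_S,\qquad \|u\|_S^2\le100\bigl(\|A^\top u\|^2+\tau^2\|u\|_p^2\bigr). \tag{3}$$

Let $w^*$ minimize, over the simplex,

$$\Psi(w)=q(w)+\tfrac1{64}\|w\|_p^2,\qquad q(w)=\tfrac12\|A^\top w\|^2-\langle b,w\rangle .$$

By (3), $q$ is $81$-smooth on the simplex in $\|\cdot\|_S$. For $u=w-w^*$, we also have

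$$\Psi(w)-\Psi(w^*)\ge\tfrac12\|A^\top u\|^2+\tfrac{p-1}{64}\|u\|_p^2\ge\frac{c(p-1)}{\tau^2}\|u\|_S^2. \tag{4}$$

Run the accelerated method with $h(w)=\|w-w_0\|_S^2/(2(p-1))$. By (4), it halves the error in $O(\tau/(p-1))$ iterations. Each iteration uses two products, and the proximal steps require only $S$.

Initialize at a vertex minimizing the linearization of $q$ at the first vertex. The quadratic remainder lies in $[0,\Gamma^2/2]$, so the initial error in $\Psi$ is at most $\Gamma^2$. After $O(\log2\Gamma)$ restarts, (4) gives $\|A^\top(w-w^*)\|\le1/(64\Gamma)$.

Put $v^\circ=-A^\top w^*$. Optimality of $w^*$ implies

$$\max_i(b+Av^\circ)_i-\langle w^*,b+Av^\circ\rangle\le1/64.$$

The point $v^\circ$ minimizes $\langle w^*,b+Av\rangle+\frac12\|v\|^2$, which is a lower bound on $M(v)$. Hence $M(v^\circ)\le\min M+1/64$. Finally, $M$ is $\Gamma$-Lipschitz on $-\operatorname{conv}\{a_i\}$, so $-A^\top w$ has error at most $1/32$. ∎

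**Proof of Theorem 4.2(a).** At an anchor $\bar x$, apply matrix deviation to

$$\mathcal K=\operatorname{conv}\{\pm(\nabla f_i(\bar x)-\nabla f_1(\bar x))\}.$$

This set has radius at most $\Gamma$, and its expected Gaussian supremum is at most $\Gamma\sqrt{2\ln 2m}$. If $u$ has zero sum, then $A(\bar x)^\top u\in\|u\|_1\mathcal K$. With $Q=O((1+\Gamma^2/\tau^2)\log(mT/\beta))$ columns, the estimation error is therefore at most $\tau\|u\|_1$ for all such $u$, except with probability $\beta/(15T)$.

Moving a distance at most $\tau$ changes each row of the Jacobian by at most $\tau$, which adds $\tau\|u\|_1$. Choose the finite-difference step so that each row of $S$ has error at most $1/2$. Since $\zeta\le1/2$, condition (2) then holds for the matrix $\tilde A$ of Lemma A.2 at every iterate using this anchor.

Each sketch is drawn after its anchor is determined. Until a sketch fails, Lemma A.1 bounds the number of anchors by $1+14T/\tau\le15T$. With probability at least $1-\beta$, the method thus succeeds within

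$$\widetilde O\Bigl(T\tau+(1+T/\tau)(1+\Gamma^2/\tau^2)\Bigr)$$

passes. Take $\tau=\max\{\Gamma^{1/2},(\Gamma^2/T)^{1/3}\}$. ∎

### A.5 A Common Hard Instance

The construction has $n$ stages. Each has a hidden path of length $K$ and a scalar *latch* that records completion. Turning on one latch pushes the start of the next path, and the end of that path pushes the next latch.

**Scalar functions.** Let $\nu=10^{-3}$. Let $\sigma(a)=3a^2-2a^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Define

$$\phi(a)=\sigma(a-1),\qquad\kappa(a)=\nu\,\sigma(25a-1).$$

Define $\chi$ and $V$ by $\chi(0)=V(0)=0$ and

$$\chi'(a)=\min\{1,(2-|a|)_+\},\qquad V'(a)=-8\min\{1,(2|a|-1)_+,(3-a)_+\}.$$

Then $0\le\sigma'\le3/2$, $|\chi|\le3/2$, and $V\ge-14$. Let $H_R$ be the Huber function that vanishes at $0$ and whose gradient is the projection onto the ball of radius $R$.

**Variables.** Write $x=(h,\theta,y)$, with $\theta\in\mathbb R$. Take orthonormal vectors $o_1,\dots,o_n$ in the $h$-space. Set $R=320\sqrt n/\nu$ and

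$$\rho(h)=R\,\chi(\|h\|/R)\,h/\|h\|,\qquad r_t=\langle o_t,\rho(h)\rangle.$$

The map $\rho$ is the identity on the ball of radius $R$. It is bounded by $3R/2$, is $1$-Lipschitz, and has an $O(1/R)$-Lipschitz Jacobian.

Take orthonormal vectors $o_{t,j}$ in the $y$-space, for $1\le t\le n$ and $0\le j\le K$. Let $c_0=c_K=1$, and $c_j=K^{-1/2}$ otherwise. Define

$$\ell_{t,j}=\frac{\langle o_{t,j},y\rangle}{c_j},\qquad p_t=\ell_{t,0},\qquad q_t=\ell_{t,K},\qquad\hat q_t=\frac{q_t}{\sqrt{1+\|y\|^2}},\qquad e_t=\sum_jc_jo_{t,j}.$$

Note that $2\le\|e_t\|^2\le3$.

**Losses.** Put $\phi_t=\phi(r_t)$, with the conventions $\phi_t=1$ for $t\le0$ and $\phi_t=0$ for $t>n$. Let $\Lambda:\mathbb R\to[0,1]$ interpolate this sequence linearly. Define

$$\bar g=4\int_0^\theta(1-2\Lambda(a))\,da+\sum_{t=1}^n\Bigl[V(r_t)-\phi_{t+1}\chi(r_t)-\phi_{t-1}(1-\phi_t)\bigl(\chi(p_t)+\kappa(\hat q_t)\chi(r_t)\bigr)\Bigr],$$

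$$g=\bar g+\tfrac\nu8H_R(h)+H_2(y),\qquad f_i=g+\pi_i(\theta,y).$$

The penalties $\pi_i$ differ between the two lower bounds. With $\Pi=\max_i\pi_i$, we require the following.

- **(P1)** The penalties are $O(1)$-smooth, vanish at the origin, and occur in opposite pairs. Also, $\pi_i\ge0$ implies $\langle\nabla_y\pi_i,y\rangle\ge0$.
- **(P2)** On $\|y\|\le2$, each $\pi_i$ is linear in $y$, satisfies $|\partial_\theta\pi_i|\le3$, and has $\nabla_y\pi_i\perp e_t$ for all $t$.
- **(P3)** If $\|y\|\le2$, $\theta\in[t-1,t]$, and $\Pi\le1$, then $|\ell_{t,j}-q_t|\le1/10$ for every $j$.

**Regularity.** Direct differentiation gives

$$\partial_{r_t}\bar g=V'(r_t)-\bigl[\phi_{t+1}+\phi_{t-1}(1-\phi_t)\kappa(\hat q_t)\bigr]\chi'(r_t)+\phi'(r_t)E_t. \tag{5}$$

Here $-13\le E_t\le4.6$. Indeed, the integral contributes a number in $[-8,0]$ to $E_t$, and at most three other terms contribute at most $1.5(1+\nu)$ each in absolute value. In particular, $|\partial_{r_t}\bar g|\le30$.

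As a function of $(r,\theta,p,\hat q)$, the function $\bar g$ has an almost-everywhere Hessian with bounded entries and $O(1)$ nonzero entries per row. Its $r$-gradient has norm at most $30\sqrt n=O(R)$. Its $\hat q$-gradient has norm $O(1)$, because $\|\hat q\|\le1$ and $\kappa'$ vanishes below $1/25$. The chain rule shows that every $f_i$ is $L_0$-smooth for an absolute constant $L_0\ge1$. In addition, $g$ is $O(\sqrt n)$-Lipschitz, $\Phi(0)=0$, and $\inf\Phi\ge\inf g\ge-26n$.

**Lemma A.5 (No early stationary point).** If $r_n\le2$, every $s\in\partial\Phi(x)$ has $\|s\|>\nu/2$.

*Proof.* Suppose instead that $s=\nabla g+\sum_iw_i\nabla\pi_i$ has norm at most $\nu/2$, where $w$ is a probability vector supported on indices with $\pi_i=\Pi\ge0$.

*The latches.* The $h$-gradient of $\bar g$ has norm at most $30\sqrt n$. If $\|h\|\ge R$, the Huber term has gradient norm $40\sqrt n$, which is impossible. Thus $\|h\|<R$ and $\langle s_h,o_t\rangle=\partial_{r_t}\bar g+\nu r_t/8$. Consequently,

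$$r_t\le2\quad\Longrightarrow\quad\partial_{r_t}\bar g>-\nu. \tag{6}$$

If $r_t\le-1$ or $r_t\in[1,2]$, the derivative in (5) is at most $-1$. Every latch is therefore either *off*, with $|r_t|<1$, or *on*, with $r_t>2$.

For an off latch, (5) and (6) give $\phi_{t+1}+\phi_{t-1}\kappa(\hat q_t)<\nu$. All later latches are then also off. Latch $n$ is off, so let $t$ be the first off latch. It is the only index with $\phi_{t-1}(1-\phi_t)\ne0$, and it satisfies $\hat q_t<2/25$.

*The penalty.* We now have

$$\nabla_yg=\nabla H_2(y)-\chi'(p_t)o_{t,0}-\omega,\qquad\|\omega\|\le\sup\kappa'<0.04.$$

Take the inner product of $s_y$ with $y$. By (P1), $\min\{\|y\|,2\}\le1.05$. Thus (P2) applies, and the same inner product gives

$$\Pi\le\|y\|(1.05-\|y\|)\le1.$$

It also follows that $q_t<0.12$.

By (P2), $|4(1-2\Lambda(\theta))|\le3+\nu/2<4$, so $\theta\in(t-1,t)$. Hence (P3) applies to stage $t$.

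*The path direction.* Since $\langle y,e_t\rangle=\sum_jc_j^2\ell_{t,j}$, we obtain

$$\langle s_y,e_t\rangle\le\|e_t\|^2(q_t+0.1)-\chi'(p_t)+0.07.$$

If $q_t<-1/2$, this is at most $-0.73$. Otherwise $|p_t|\le0.6$, so it is at most $0.66-1+0.07=-0.27$. Both cases contradict $|\langle s_y,e_t\rangle|\le\sqrt3\,\nu/2$. ∎

**Lemma A.6 (Locality).** Let $g^{[t]}$ be obtained from $g$ by replacing $r_s$ with $0$ for all $s\ge t$. It depends on the hidden vectors only through $o_s,o_{s,K}$ for $s<t$ and $o_{s,0}$ for $s\le t$. Its value and gradient agree with those of $g$ wherever

$$|r_s|\le1/2\ \text{ for all }s\ge t,\qquad\hat q_t\le1/25. \tag{7}$$

*Proof.* Under (7), the quantities $V(r_s)$ and $\phi_s$ for $s\ge t$, and $\kappa(\hat q_t)$, vanish together with their derivatives. Each summand with index greater than $t$ therefore vanishes to first order. Summand $t$ reduces to $-\phi_{t-1}\chi(p_t)$. The remaining terms depend on $r_s$, $s\ge t$, only through $\phi_s$. ∎

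**Scaling.** Replace $f_i(x)$ by $(L\lambda^2/L_0)f_i(x/\lambda)$, where $\lambda=2L_0\varepsilon/(\nu L)$. The new losses are $L$-smooth, their gradients are scaled by $2\varepsilon/\nu$, and their initial gap is at most $\Delta$ if $n\le cT$.

In unscaled coordinates, an $\varepsilon$-stationary point lies within $\nu/(4L_0)$ of a point with a subgradient of norm at most $\nu/2$. Since $r_n$ is $1$-Lipschitz, Lemma A.5 shows that **an output with $r_n\le1/2$ is not $\varepsilon$-stationary**. Below, we work in unscaled coordinates and treat the output as a final query.

### A.6 Proof of Theorem 4.1(b)

Let $N=4nK$. For each stage $t$, we will choose orthogonal vectors $u_{t,1},\dots,u_{t,K}\in[-1,1]^N$, each with squared norm at least $N/2$. Define $2nN$ penalties by

$$\pi_{t,i,\pm}=\pm\sum_{j=1}^K(u_{t,j})_i\,z_{t,j},\qquad z_{t,j}=15\sqrt K\,(\ell_{t,j}-\ell_{t,j-1}).$$

They are linear and vanish on every $e_s$, so (P1) and (P2) hold. Orthogonality gives

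$$\Pi^2\ge\frac1N\Bigl\|\sum_jz_{t,j}u_{t,j}\Bigr\|^2\ge\frac12\sum_jz_{t,j}^2.$$

If $\Pi\le1$, then $\sum_j|\ell_{t,j}-\ell_{t,j-1}|\le\sqrt2/15<1/10$, proving (P3). Each penalty has gradient norm at most $30K\sqrt{K+1}$. We may therefore take $K=\Theta(\Gamma^{2/3})$ and $n=\Theta(T)$.

Suppose a method uses fewer than $nK$ passes. Pad its run so that its output is query $nK$, and index the queries lexicographically by $(t,j)\in[n]\times[K]$. Choose $o_{1,0}$ arbitrarily. On receiving query $(t,j)$, proceed as follows.

1. Choose $o_{t,j}$ orthogonal to the previously chosen path vectors and to the $y$-components of all queries so far.
2. Choose $u_{t,j}$ orthogonal to $u_{t,1},\dots,u_{t,j-1}$ and to the vector $(w_{t,i,+}-w_{t,i,-})_{i\le N}$ from every query so far.
3. If $j=K$, also choose $o_t$ and, if $t<n$, $o_{t+1,0}$. Make them orthogonal to all queries so far and to the previously chosen vectors in their respective spaces.

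Steps 1 and 3 are possible in dimension $O(nK)$. Step 2 imposes at most $N/2$ linear equations. A vertex of the intersection of their solution space with $[-1,1]^N$ has at least $N/2$ coordinates equal to $\pm1$. We take such a vertex as $u_{t,j}$.

In the completed instance, query $(t,j)$ has $q_t=0$ and $r_s=0$ for all $s\ge t$. By Lemma A.6, the vectors already chosen determine $g$ and $\nabla g$ there.

Now consider a link $(s,j')$ later than $(t,j)$. At this query $z_{s,j'}=0$, so the link contributes nothing to the loss values. By Step 2, it also contributes nothing to the weighted gradient. Every answer can thus be given using only the vectors already chosen, and it agrees with the completed instance.

The output has $r_n=0$, so the method fails. This proves the bound $nK=\Omega(T\Gamma^{2/3})$, with $m=8n^2K$. ∎

### A.7 Proof of Theorem 4.2(b)

We now place many paths in a shared, randomly rotated space. The variable $\theta$ lets a query inspect only a few such spaces at a time.

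**Construction.** Set

$$J=1600^2K^5,\qquad D=5JK^2,\qquad N=6400JK^2.$$

Take $n$ to be a multiple of $J$, and divide the stages into consecutive *epochs* of length $J$. Each epoch $a$ has its own blocks $y_0,\dots,y_K\in\mathbb R^N$ of $y$. It also has independent Haar orthogonal matrices $W_0,\dots,W_K$. We suppress the epoch index on these objects.

Let $\mathbf b_1,\dots,\mathbf b_N$ be the standard basis. If $t$ is the $l$th stage of the epoch, let $o_{t,j}$ be $W_j\mathbf b_l$, placed in block $j$. Independently, let $o_1,\dots,o_n$ be a uniformly random orthonormal family.

For $1\le j\le K$, define

$$z_j=\frac{y_j}{c_j}-\frac{W_jW_{j-1}^\top y_{j-1}}{c_{j-1}},\qquad u_a(\theta)=J\,\sigma(\theta/J-a+2)\,\sigma(a+1-\theta/J).$$

The penalties are

$$\pi_{a,j,i,\pm}=\pm\,u_a(\theta)\,J\,\chi\!\left(\frac{(z_j)_i}{2J\sqrt K}\right).$$

The linear functional $(z_j)_i/(2\sqrt K)$ has norm at most one. Also, $0\le u_a\le J$, $|u_a'|\le3/2$, and $u_a'$ is $(6/J)$-Lipschitz. The penalties are therefore $O(1)$-smooth and $O(J)$-Lipschitz. Since $\chi$ is odd and nondecreasing, (P1) holds.

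On $\|y\|\le2$, the penalties equal $\pm u_a(\theta)(z_j)_i/(2\sqrt K)$. Each $z_j$ vanishes on every $e_t$, so (P2) holds.

For (P3), $\theta\in[t-1,t]$ gives $u_a(\theta)=J$ for the epoch containing $t$. If $\Pi\le1$, then $\|z_j\|\le2\sqrt{KN}/J$. Since $\ell_{t,j}-\ell_{t,j-1}=\langle W_j\mathbf b_l,z_j\rangle$,

$$\sum_j|\ell_{t,j}-\ell_{t,j-1}|\le2K^{3/2}\sqrt N/J=1/10.$$

Under the theorem's assumptions, we may take $K=\Theta(\Gamma^{1/5})$ and $n=\Theta(T)$. The number of tasks is $2(n/J)KN=O(T\Gamma^{3/5})$.

**A truncated oracle.** Consider a method making $nK/4$ queries, including its output. A query *touches* epoch $a$ if $u_a(\theta)>0$. Each query touches at most three epochs. The penalties of all other epochs vanish there, together with their gradients. Call an epoch *saturated* once more than $2JK$ queries have touched it.

Maintain an open stage $t$, initially $1$. On receiving a query, first update the touch counts. While the epoch of $t$ is saturated, advance to the first stage of the next epoch. Then answer using the losses $g^{[t]}+\pi_i$. After answering $K$ queries with the same open stage, advance by one stage.

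At most $3n/(8J)$ epochs become saturated. The total advance is therefore at most $3n/8+n/4$, so $t\le n$ throughout.

It suffices to show that, with probability at least $1/2$, every query in this truncated interaction satisfies (7). On that event, Lemma A.6 and induction show that the true interaction is identical. Its output then has $r_n\le1/2$.

**Unopened latches.** Condition on all the Haar matrices, the method's random coins, and the latch vectors of closed stages. The current query is then determined. For $s\ge t$, the vector $o_s$ is uniform on the unit sphere orthogonal to those latch vectors.

Since $\|\rho(h)\|\le3R/2$, Chebyshev's inequality gives $\Pr(|r_s|>1/2)\le9R^2/(d_h-n)$, where $d_h$ is the dimension of $h$. For sufficiently large $d_h$, a union bound shows that the first condition in (7) always holds with probability at least $3/4$.

**The end of the open path.** Fix an epoch. Reveal its matrices lazily until it is saturated or all its stages are closed. Let $X_j$ be the subspace on which $W_j$ has been revealed. There are two operations:

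- A *push* computes $W_j\xi$ and adds $\xi$ to $X_j$.
- A *pull* computes $W_j^\top\eta$ and adds the result to $X_j$.

Given the past, $W_j$ is uniform among orthogonal maps agreeing with its revealed part. A pull therefore returns a determined vector in $X_j$ plus a determined multiple of a uniform unit vector in $X_j^\perp$. Generate this unit vector by projecting the next unused vector of an independent standard Gaussian sequence onto $X_j^\perp$ and normalizing. Pushes use separate randomness.

A query touching the epoch needs one product with each $W_jW_{j-1}^\top$ for the values. It then needs one product with each transpose for the weighted gradient. In each of these two batches, perform all pulls before all pushes. Such a query uses $2K$ pulls.

Opening the $l$th stage pushes $\mathbf b_l$ at layer $0$, and closing it pushes $\mathbf b_l$ at layer $K$. While a stage of this epoch is open, we also pull $y_K$ at layer $K$ before answering each query, in order to evaluate $q_t$.

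The total number of pulls is at most $2K\cdot2JK+JK\le D$. Let $\mathcal G$ be the span of the first $D$ Gaussian vectors, and put

$$Z_l=\mathcal G+\operatorname{span}(\mathbf b_1,\dots,\mathbf b_{l-1}).$$

Just before the $l$th stage opens, every $X_j$ lies in $Z_l$. After it opens and $k<K$ queries have been answered, we claim that

$$X_j\subseteq Z_l\qquad\text{for all }j>k. \tag{8}$$

This holds for $k=0$. A pull at layer $j$ returns a vector in $X_j+\mathcal G$. The first batch moves vectors up by one layer, and the second batch moves vectors only down. This proves (8) by induction.

Before each query of this stage, (8) applies to layer $K$. Hence $W_K^\top y_K\in Z_l$, and

$$|q_t|=|\langle\mathbf b_l,W_K^\top y_K\rangle|\le\|P_{Z_l}\mathbf b_l\|\,\|y\|.$$

The part of $Z_l$ orthogonal to $\mathbf b_1,\dots,\mathbf b_{l-1}$ is a uniformly random $D$-dimensional subspace of a space of dimension at least $N-J$. The squared projection of a fixed unit vector onto a random $D$-dimensional subspace of $\mathbb R^{N'}$ exceeds $2D/N'$ with probability at most $e^{-D/8}$ [4, Lemma 2.2]. Our parameters satisfy $2D/(N-J)<1/625$.

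A union bound over the stages now gives $\hat q_t\le1/25$ at every query, except with probability $ne^{-D/8}$. This is at most $1/4$, because $D=\Omega(\Gamma)$ and $n\le T\le e^{\Gamma/C}$.

The method therefore fails on the random instance with probability at least $1/2$. By averaging, it does so on some fixed instance. Since $nK/4=\Theta(T\Gamma^{1/5})$, the theorem follows. ∎
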